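\documentclass[10pt]{article}
\usepackage[margin=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{pro}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{dfn}{Definition}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\newtheorem{exa}{Example}[section]
\newcommand{\E}{\mathrm{E}}
\newcommand{\PP}{\mathrm{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\epsilon}
\newcommand{\un}{\mathbf{1}}
\newcommand{\tv}[1]{\|#1\|_{\mathrm{TV}}}

\title{\bf Minimax confidence bounds for nonparametric regression with mixing samples}
\author{Claude}
\date{Autonomous unpublished manuscript}

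\begin{document}
\maketitle

\begin{abstract}
We ask how well a regression function can be estimated, in $L^2$ and with confidence $1-\delta\geq 9/10$, from $n$ observations with bounded responses when only a bound on their past-to-present $\beta$-mixing coefficients is known. For identically distributed observations we determine the minimax error up to powers of $\log(n/\delta)$. The formula holds for every mixing rate and every bounded class containing two hypotheses that agree at one point and differ at another. The upper bound is an oracle inequality. It extends to nonstationary samples if an unlabelled copy of the sample is available, or if empirical entropy is replaced by sup-norm entropy.

For H\"older balls of smoothness $s$ in dimension $d$, possibly nonstationary samples and $\beta(m)=m^{-r}$, the optimal squared error is $\min\{1,(n\delta^{1/r})^{-\kappa}\}$, where
$1/\kappa=\max\{1+d/(2s),\,1+1/r,\,(1+d/s+1/r)/2\}$.
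This holds up to constants if only one entry attains the maximum, and up to logarithms otherwise.
\end{abstract}

{\hypersetup{linkcolor=black}\tableofcontents}

\section{Introduction}

Barrera \cite{Bar22} bounds in probability the average $L^2$-distance between a least squares estimator and the conditional expectations of an independent, nonstationary sample. Following \cite{BG21}, he carries these bounds over to dependent samples. The only hypothesis on the dependence is a bound $\beta(m)$ on the mixing coefficient between one observation and the past at distance $m$. The sample is split into $m$ arithmetic progressions, and these are coupled to independent ones at a cost $n\beta(m)$ in probability. At confidence $1-\delta$, this reduces the sample size to about $n/\log(n/\delta)$ under exponential mixing, and to $n^{1-1/r}\delta^{1/r}$ if $\beta(m)=m^{-r}$ with $r>1$.

Our purpose is to find out how much of this loss is necessary. Let $H(\eps)$ be the empirical sup-norm entropy of the class of hypotheses, let $b(m)=\min\{1,\beta(m-1)/\delta\}$, and put
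\begin{align}\label{eqintro}
R=\sup_{0<\eps\leq1}\ \max_{1\leq m\leq n}\ \min\left\{\eps^2,\ \eps\, b(m),\ \frac{mH(\eps)}{n},\ \eps\sqrt{\frac{m\,b(m)H(\eps)}{n}}\right\}.
\end{align}
For identically distributed samples with bounded responses and $\delta\leq1/10$, we prove that $R$ is the smallest squared $L^2$-error that any estimator can guarantee, up to powers of $\log(n/\delta)$ (Theorems \ref{thmup} and \ref{thmlow}). The mixing rate is arbitrary. So is the bounded class, except that the lower bound needs two hypotheses which agree at one point and differ at another. Nothing is assumed about the law of the covariates, and the noise need not be centred given the past. For nonstationary samples we prove the same upper bound given an independent unlabelled copy of the sample. Without such a copy we prove it with the sup-norm entropy in place of $H$, or with the entry $\eps^2$ removed.

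For H\"older balls with $p=d/s$ and for $\beta(m)=m^{-r}$, the result is the rate $(n\delta^{1/r})^{-\kappa}$, truncated at one, where
\begin{align}\label{eqkappa}
\frac1\kappa=\max\left\{1+\frac p2,\quad 1+\frac1r,\quad \frac12\Big(1+p+\frac1r\Big)\right\}.
\end{align}
It holds for nonstationary samples, and without logarithms unless two entries tie for the maximum (Theorem \ref{thmhol}). Three consequences for these classes deserve mention.
\begin{enumerate}
\item The exponent $2/(2+p)$ of the independent case survives if and only if $r\geq\max\{1,2/p\}$. Summable coefficients are therefore not enough for smooth classes.
\item For $r<1$ and $p>1+1/r$ there is a third regime, slower than both the independent rate and the rate $n^{-r/(r+1)}$ caused by long repetitions.
\item Under exponential mixing, and for $\delta\geq1/n$, the rate is $(\log(1/\delta)/n)^{2/(2+p)}$. The factor $\log n$ lost by the coupling can be recovered. The factor $\log(1/\delta)$ cannot.
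\end{enumerate}

For independent samples, minimax rates under entropy conditions are given in \cite{RST17}. Under mixing, the usual tool is a coupling of blocks of a single length, from \cite{Yu94} to the recent nonstationary bounds of \cite{BN26}. Independent-case rates were obtained in \cite{BCV01} under conditions on the design density, and in \cite{ZTPM24} under an equivalence of norms on the class. Closest to the present work is \cite{DM24}, which bounds empirical processes of stationary sequences through bracketing entropy, for all polynomial mixing rates. The threshold $p=1+1/r$ appears there for the unlocalized process, while the localization in $L^2$ assumes $\rho$-mixing in addition. To our knowledge, the characterization \eqref{eqintro} and the minimax exponent \eqref{eqkappa} are new.

The upper bounds come from chaining in two parameters at once: the amplitude $\eps$ of an increment and the lag $m$ at which it is revealed. The lower bounds hide the signal in rare repeated observations. Borrowed ingredients are credited where they are used.

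\subsubsection*{Organization of the paper}
Section \ref{secpre} fixes the setting and describes the estimator. Section \ref{secdev} proves the main deviation inequality, which Section \ref{secup} turns into confidence bounds. Section \ref{seclow} gives the matching lower bounds, and Section \ref{sechol} computes the rates for H\"older classes.

\section{Conventions and first observations}\label{secpre}

We describe the model in Section \ref{secnot}, the rate function in Section \ref{secrate}, and a variant of least squares in Section \ref{secmid}.

\subsection{Notation and setting}\label{secnot}

Throughout, $n\geq3$, $0<\delta\leq1/10$, $\Lambda=\log(n/\delta)$ and $\eps_j=2^{-j}$. Truncation at level $a$ is written $T_ay=\max\{-a,\min\{y,a\}\}$. The letters $c,C$ denote positive constants, universal unless otherwise stated.

\medskip
\noindent{\itshape\bfseries Samples.} A sample is a sequence $Z_{1:n}$ of random elements $Z_k=(X_k,Y_k)$ of $S\times[-1,1]$, with $S$ Polish. We write $P_k$ for the law of $Z_k$, $\bar P=n^{-1}\sum_kP_k$, and $\hat P$ for the empirical measure. Functions on $S$ are also viewed as functions of $(x,y)$. With $\phi_k(X_k)=\E[Y_k|X_k]$, set
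\begin{align*}
\|f-\phi\|^2=\frac1n\sum_{k=1}^nP_k(f-\phi_k)^2,\qquad L(f)=\bar P(y-f)^2,\qquad \hat L(f)=\hat P(y-f)^2 .
\end{align*}
The difference $L(f)-\|f-\phi\|^2$ does not depend on $f$.

\medskip
\noindent{\itshape\bfseries Hypotheses.} The class $\cG$ consists of Borel functions $S\to[-1/2,1/2]$,\footnote{Dividing by $2B$ brings the setting of \cite[Theorem 4.2]{Bar22} into ours. The room left between hypotheses and responses is needed only for the lower bounds.} and $\Delta=\inf_{g\in\cG}\|g-\phi\|$. We assume that a countable subclass is sequentially dense in $\cG$ for pointwise convergence. This subclass has the same $\Delta$, so in the upper bounds we take $\cG$ countable and make all selections along a fixed enumeration.

\medskip
\noindent{\itshape\bfseries Entropy.} For $A\subset S$, let $M(\eps,A)$ be the largest number of elements of $\cG$ whose pairwise sup-distances on $A$ exceed $\eps$. Define
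\begin{align*}
H(\eps)=1+\max_{|A|\leq2n}\log M(\eps,A),\qquad H_\infty(\eps)=1+\log M(\eps,S).
\end{align*}
We use $H_\infty$ only when it is finite for all $\eps>0$. A maximal separated set approximates each element of $\cG$ within $\eps$ on $A$. We call it an $\eps$-net on $A$.

\medskip
\noindent{\itshape\bfseries Dependence.} Fix a nonincreasing $\beta:\{0,1,\dots\}\to[0,1]$ with $\beta(0)=1$. Total variation distances are normalized to lie in $[0,1]$.

\begin{dfn}
A sample is admissible if $\E\tv{P_{Z_k|Z_{1:k-m}}-P_k}\leq\beta(m)$ for all $1\leq m<k\leq n$.
\end{dfn}

This says that the past-to-present coefficients of \cite[Section 2.2]{Bar22} are bounded by $\beta$. It is implied by the same bound on the classical coefficients between past and future.

\subsection{The rate function}\label{secrate}

Recall that $b(m)=\min\{1,\beta(m-1)/\delta\}$, and put
\begin{align}\label{eqt}
t(\eps,m,h)=\min\left\{\eps\,b(m),\ \frac{mh}n,\ \eps\sqrt{\frac{m\,b(m)h}{n}}\right\}.
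\end{align}
As a function of $h\geq0$, this is nondecreasing, concave and zero at zero, hence subadditive. For a nonincreasing function $H\geq1$, define
\begin{align*}
R(H)=\sup_{\eps,m}\ \min\{\eps^2,t(\eps,m,H(\eps))\},\qquad R^+(H)=\sup_{\eps,m}\ t(\eps,m,H(\eps)),
\end{align*}
where $0<\eps\leq1$ and $1\leq m\leq n$. The choice $\eps=m=1$ shows that $1/n\leq R(H)\leq R^+(H)\leq1$. By definition,
\begin{align}\label{eqcap}
\eps^2>R(H)\quad\Longrightarrow\quad t(\eps,m,H(\eps))\leq R(H)\ \text{ for all } m.
\end{align}
Since a minimum of two numbers is at most their geometric mean, we also have
\begin{align}\label{eqpsi}
\eps\,\Psi(\eps)\leq\max_m t(\eps,m,H(\eps)),\qquad\text{where }\ \Psi(\eps):=\max_{m}\min\Big\{b(m),\frac{mH(\eps)}n\Big\}.
\end{align}

\subsection{Least squares over midpoints}\label{secmid}

The \emph{midpoint estimator} over a countable family $\cF$ is $\hat f=(f_1+f_2)/2$, where $(f_1,f_2)\in\cF^2$ minimizes, within $1/n$,
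\begin{align*}
K(f,f')=\tfrac12\big(\hat L(f)+\hat L(f')\big)-\tfrac18\hat P(f-f')^2 .
\end{align*}
It is a two-point form of $Q$-aggregation \cite{LR14}, related to Audibert's star estimator \cite{Aud07}. The next inequality is the offset condition of \cite{LRS15,KRV22}.

\begin{lem}\label{lemmid}
For every $f\in\cF$, we have $\hat L(\hat f)-\hat L(f)+\frac14\hat P(\hat f-f)^2\leq 2/n$.
\end{lem}

\begin{proof}
Let $A=(\hat L(f_1)+\hat L(f_2))/2$ and $D=\hat P(f_1-f_2)^2$. The parallelogram identity gives $\hat L(\hat f)=A-D/4$ and
\begin{align*}
A-\frac D8-\frac1n\leq\frac{K(f_1,f)+K(f_2,f)}2=\frac{A+\hat L(f)}2-\frac18\hat P(\hat f-f)^2-\frac D{32}.
\end{align*}
Hence $\hat L(\hat f)\leq A-3D/16\leq\hat L(f)-\frac14\hat P(\hat f-f)^2+2/n$.
\end{proof}

\section{Deviation bounds via a decomposition over lags}\label{secdev}

We treat one function and one lag in Section \ref{secone}, and combine all lags and amplitudes in Section \ref{secchain}. To allow for hypotheses built from earlier data, we work with a filtration $\cA_0\subset\dots\subset\cA_n$ to which $Z_{1:n}$ is adapted. Set $\cA_k=\cA_0$ for $k<0$ and $\cA_{n+1}=\cA_n$.

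Let $P_k^m$ be the conditional law of $Z_k$ given $\cA_{k-m+1}$, and let $P^m=n^{-1}\sum_kP^m_k$, so that $P^1=\hat P$. We assume in this section that
\begin{align}\label{eqmix}
\E\tv{P_k^m-P_k}\leq\beta(m-1),\qquad 1\leq k,m\leq n.
\end{align}
An admissible sample satisfies this with its natural filtration. By Jensen's inequality, the left-hand side is nonincreasing over all $m\geq1$. The random functions and finite families below are $\cA_0$-measurable and have countably many possible values.

\subsection{A single lag}\label{secone}

For $1\leq m\leq n$, put $v_k=\tv{P_k^m-P_k^{2m}}$ and
\begin{align*}
A_m=\frac1n\sum_{k=1}^n\big(v_k+\E[v_k|\cA_{k-2m+1}]\big),\qquad \pi_m=\min\Big\{1,\frac{n\beta(m-1)}m\Big\}.
\end{align*}
Then $\E v_k\leq2\beta(m-1)$, $A_m\leq2$ and $\E A_m\leq4\beta(m-1)$.

Differences of conditional expectations at successive lags go back to \cite{McL75}, and martingales along progressions are used for learning in \cite{AD13}. We combine them with Freedman's supermartingale \cite{Fre75}. The factor $\pi_m$ below will give the exact dependence on $\delta$ in Section \ref{sechol}.

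\begin{lem}\label{lemone}
Let $w$ be an $\cA_0$-measurable random function on $S\times[-1,1]$ with $|w|\leq a$. Then $|(P^m-P^{2m})w|\leq2aA_m$. Moreover, for $0<\lambda\leq1/(2a)$ and $x\geq2$, the inequality
\begin{align}\label{eqone}
(P^m-P^{2m})w\leq\lambda\min\{P^{2m}w^2,\,4a^2A_m\}+\frac{2mx}{n\lambda}
\end{align}
fails with probability at most $12\pi_me^{-x}$.
\end{lem}

\begin{proof}
Let $D_k=(P^m_k-P_k^{2m})w$ and $V_k=\E[D_k^2|\cA_{k-2m+1}]$. We have $|D_k|\leq2av_k$, which proves the first claim and gives $|\lambda D_k|\leq v_k\leq1$. Also $\E[D_k|\cA_{k-2m+1}]=0$. The bound on $|D_k|$ and Jensen's inequality yield
\begin{align}\label{eqvar}
\frac1n\sum_kV_k\leq\min\{P^{2m}w^2,\,4a^2A_m\}.
\end{align}

Fix a residue class $I$ modulo $2m$ in $\{1,\dots,n\}$. The variables $(D_k)_{k\in I}$ are martingale differences for $(\cA_{k+1})_{k\in I}$. As $e^u\leq1+u+u^2$ for $|u|\leq1$, the exponentials of the partial sums of
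\begin{align*}
W_I=\sum_{k\in I}(\lambda D_k-\lambda^2V_k)
\end{align*}
form a supermartingale. Let $B_I$ be the event that some partial sum exceeds $1$. The first one to do so is at most $2$. Optional stopping, followed by Kolmogorov's maximal inequality for martingales, gives
\begin{align*}
\E(e^{W_I}-e)_+\leq\E[e^{W_I}\un_{B_I}]\leq e^2\,\PP(B_I)\leq e^2\min\Big\{1,\sum_{k\in I}\E v_k\Big\}.
\end{align*}
Let $W$ be the average of the $2m$ variables $W_I$. By convexity, $\E(e^W-e)_+\leq e^2\pi_m$. Therefore $\PP(W>x)\leq e^2\pi_m/(e^x-e)\leq12\pi_me^{-x}$. On the event $\{W\leq x\}$, inequality \eqref{eqone} follows from \eqref{eqvar}.
\end{proof}

\subsection{Chaining over lags and amplitudes}\label{secchain}

\begin{dfn}
Let $1\leq H_0\leq\dots\leq H_J$ be deterministic. A family $\cF$ of Borel functions $S\to[-1/2,1/2]$ is graded by $H_{0:J}$ if $|\cF|\leq e^{H_J}$ and, for each $j<J$, it is covered by at most $e^{H_j}$ sup-norm balls of radius $27\eps_j$.
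\end{dfn}

Let $\cM=\{1,2,4,\dots\}\cap[1,n]$ and $\ell(m)=\log(1+\pi_m/\delta)$. Define
\begin{align}\label{eqrho}
t_{j,m}=t\big(\eps_j,m,H_j+\ell(m)\big),\qquad \rho=\Big(\sum_{j=0}^J\sum_{m\in\cM}t_{j,m}^{1/3}\Big)^3 .
\end{align}
Notice that $\rho\geq t_{0,1}\geq1/n$.

\begin{pro}\label{prochain}
Assume \eqref{eqmix}. Let $\cF$ be graded by $H_{0:J}$ and let $f^*\in\cF$, both being $\cA_0$-measurable. With probability at least $1-\delta/2$, every midpoint $f$ of two elements of $\cF$ satisfies
\begin{align}\label{eqchain}
L(f)-L(f^*)\leq\hat L(f)-\hat L(f^*)+\tfrac14\hat P(f-f^*)^2+C\rho .
\end{align}
\end{pro}

\begin{proof}
\emph{Step 1: the chains.} Let $h=f-f^*$, so that $|h|\leq1$. For $0\leq j<J$ there is a function $\tilde h_j$, taken from a list of at most $e^{2H_j}$ functions, with $|h-\tilde h_j|\leq27\eps_j$. We shrink it towards zero, in the manner of \cite{RS14}:
\begin{align*}
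h_j=\tilde h_j-T_{27\eps_j}\tilde h_j\quad(0\leq j<J),\qquad h_{-1}=0,\qquad h_J=h.
\end{align*}
At every point, $h_j$ lies between $0$ and $h$, and $|h-h_j|\leq54\eps_j$. Thus $|h_j-h_{j-1}|\leq\min\{|h|,108\eps_j\}$.

Let $\Phi(h)$ stand for either $h^2$ or $h\,(y-f^*)$. Both maps vanish at zero and are $2$-Lipschitz in $h\in[-1,1]$. Call $w=\pm(\Phi(h_j)-\Phi(h_{j-1}))$ a link of $h$ at level $j$. As $h$ varies there are at most $4e^{4H_j}$ links at this level, and
\begin{align}\label{eqlink}
|w|\leq\min\{2|h|,a_j\},\qquad a_j:=216\eps_j.
\end{align}

\emph{Step 2: one pair $(j,m)$.} If $t_{j,m}=0$, then $\beta(m-1)=0$ and $P^m=P^{2m}$ almost surely, so we ignore such pairs. For the others, let $\theta=\theta_{j,m}=(t_{j,m}/\rho)^{1/3}$. These weights sum to one, and $t_{j,m}/\theta^2=\theta\rho$. Put $m^*=\max\cM$ and
\begin{align*}
Q(h)=\max\big\{P^mh^2:\ m\in\cM\cup\{2m^*\}\big\}.
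\end{align*}
We claim that, outside an event of probability $\delta\theta/4$, every $h$ and each of its links $w$ at level $j$ satisfy
\begin{align}\label{eqpair}
(P^m-P^{2m})w\leq\theta\Big(\frac{Q(h)}{108}+C\rho\Big).
\end{align}

Write $b=b(m)$ and $G=H_j+\ell(m)$. By Markov's inequality and $A_m\leq2$, we have $A_m\leq32b/\theta$ except with probability $\delta\theta/8$. Take
\begin{align*}
x=\log(400/\theta)+4H_j+\ell(m)\leq CG/\theta .
\end{align*}
For any fixed $\lambda\leq1/(2a_j)$, inequality \eqref{eqone} holds for all links at level $j$, except with probability $48e^{4H_j}\pi_me^{-x}\leq\delta\theta/8$. We now distinguish which entry of \eqref{eqt} gives $t_{j,m}$.
\begin{itemize}
\item If it is the first, then $(P^m-P^{2m})w\leq2a_jA_m\leq Ct_{j,m}/\theta$.
\item If it is the second, take $\lambda=\theta/432$. By \eqref{eqlink}, $P^{2m}w^2\leq4Q(h)$, so the right-hand side of \eqref{eqone} is at most $\theta Q(h)/108+Ct_{j,m}/\theta^2$.
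\item If it is the third, then $mG/n\leq b$, and we may take $\lambda=(2a_j)^{-1}\sqrt{mG/(nb)}$. Both $4\lambda a_j^2A_m$ and $2mx/(n\lambda)$ are then at most $Ct_{j,m}/\theta$.
\end{itemize}
This proves \eqref{eqpair}.

\emph{Step 3: summation.} By \eqref{eqmix} and Markov's inequality, $\tv{P^{2m^*}-\bar P}\leq4b(m^*)$ except with probability $\delta/4$. Since $m^*\geq n/2$, we have $b(m^*)\leq2t_{0,m^*}\leq2\rho$. The exceptional events have total probability at most $\delta/2$. Outside them, telescoping \eqref{eqpair} in the level and in the lag gives
\begin{align}\label{eqself}
|(P^m-\bar P)\Phi(h)|\leq\frac{Q(h)}{108}+C\rho\qquad\text{for all } h \text{ and all } m\in\cM\cup\{2m^*\}.
\end{align}
With $\Phi(h)=h^2$, this implies $Q(h)\leq2\bar Ph^2+C\rho$. Substituting back into \eqref{eqself} with $m=1$, we get $|(\hat P-\bar P)\Phi(h)|\leq\bar Ph^2/54+C\rho$ for both choices of $\Phi$.

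Finally, let $\Gamma=\frac54h^2-2h(y-f^*)$. Then
\begin{align*}
L(f)-L(f^*)=\bar P\Gamma-\tfrac14\bar Ph^2\leq\hat P\Gamma+\big(\tfrac{13}{216}-\tfrac14\big)\bar Ph^2+C\rho\leq\hat P\Gamma+C\rho,
\end{align*}
which is \eqref{eqchain}.
\end{proof}

Choosing for $f^*$ a minimizer of $L$ on $\cF$ and applying Lemma \ref{lemmid}, we obtain the following.

\begin{cor}\label{corfin}
Under the same hypotheses, with probability at least $1-\delta/2$ the midpoint estimator over $\cF$ satisfies $\|\hat f-\phi\|\leq\min_{f\in\cF}\|f-\phi\|+C\sqrt\rho$.
\end{cor}

\section{Confidence bounds for the $L^2$-error}\label{secup}

A general class has no finite sup-norm net. In Section \ref{secnet} we approximate it by a graded family built from unlabelled data. The confidence bounds follow in Section \ref{secmain}.

\subsection{Graded families from empirical nets}\label{secnet}

We need the following form of Berbee's lemma \cite[Lemma 2.10]{BG21}. On an enlarged probability space, any finite sequence $V_{1:N}$ in a Polish space can be coupled to an independent sequence $V^*_{1:N}$ with the same marginals, in such a way that $\PP(V_k\neq V_k^*)=\E\tv{P_{V_k|V_{1:k-1}}-P_{V_k}}$.

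\begin{lem}\label{lemvc}
Let the sample be admissible, let $\eps,\theta\in(0,1]$ and $u\geq0$, and let $(\mu,\nu)$ be either $(\bar P,\hat P)$ or $(\hat P,\bar P)$. With probability at least $1-\delta\theta$, all $h\in\cG-\cG$ satisfy
\begin{align*}
\mu(|h|>u+4\eps)\leq2\nu(|h|>u)+C\big(\log(1/\delta)+1/\theta\big)\Psi(\eps).
\end{align*}
\end{lem}

\begin{proof}
Consider first independent variables $(X^*_k)_{k\in I}$, with $|I|\leq n$, and an independent copy $(X'_k)_{k\in I}$. Condition on the unordered pairs $\{X_k^*,X_k'\}$. On these points, each $h$ is within $2\eps$ of one of at most $e^{2H(\eps)}$ functions $h'$. On the same points, the set $B=\{|h'|>u+2\eps\}$ contains $\{|h|>u+4\eps\}$ and is contained in $\{|h|>u\}$.

The pairs are ordered independently and uniformly. As $e^{1/3}+e^{-2/3}\leq2$, the conditional expectation of $\exp\big((\un_B(X_k^*)-2\un_B(X_k'))/3\big)$ is at most one. Hence
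\begin{align}\label{eqswap}
\E\exp\Big(\frac13\sup_h\sum_{k\in I}\big(\un\{|h(X^*_k)|>u+4\eps\}-2\,\un\{|h(X_k')|>u\}\big)\Big)\leq e^{2H(\eps)}.
\end{align}
By Jensen's inequality, either family of indicators may be replaced by its expectations.

If $H(\eps)>n$, then $\Psi(\eps)=1$ and there is nothing to prove. Otherwise, let $m\leq n$ be the largest integer with $mH(\eps)/n\leq b(m)$. Then $mH(\eps)/n\leq\Psi(\eps)$, and $b(m+1)\leq\Psi(\eps)$ if $m<n$.

Couple each residue class modulo $m$ to an independent sequence. If $m=n$, no observation changes. If $m<n$, Markov's inequality bounds the fraction of changed observations by $2b(m+1)/\theta$, except with probability $\delta\theta/2$. For the coupled sample, average \eqref{eqswap} over the $m$ classes using the convexity of the exponential. Except with probability $\delta\theta/2$, this bounds $\sup_h\{\mu(|h|>u+4\eps)-2\nu(|h|>u)\}$ by
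\begin{align*}
\frac{3m}n\Big(2H(\eps)+\log\frac2{\delta\theta}\Big).
\end{align*}
Each changed observation alters the supremum by at most $2/n$, and the lemma follows.
\end{proof}

Now fix $J\geq0$ and a set $A$ of at most $n$ points, called the \emph{pilot}. For $0\leq j\leq J$, let $\cN_j\subset\cG$ be an $\eps_j$-net on $A$. Given $g_{0:J}\in\prod_j\cN_j$, define
\begin{align}\label{eqtree}
f_{-1}=0,\qquad f_j=f_{j-1}+T_{27\eps_j}(g_j-f_{j-1}),
\end{align}
and let $\cF(A,J)$ be the family of all the resulting functions $f_J$. Each $f_j$ lies between $f_{j-1}$ and $g_j$, hence in $[-1/2,1/2]$. Moreover $|f_J-f_j|\leq27\eps_j$ everywhere. Therefore $\cF(A,J)$ is graded by $H_j=(J+1)H(\eps_j)$.

For $g\in\cG$, choose $g_j\in\cN_j$ within $\eps_j$ of $g$ on $A$, and call $f_g$ the corresponding element of $\cF(A,J)$. At a point where $|g-g_i|\leq9\eps_i$ for all $i\leq j$, no truncation occurs in \eqref{eqtree} up to step $j$, so $f_j=g_j$ there. Considering the first index at which this condition fails, we find
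\begin{align}\label{eqapprox}
|g-f_g|\leq\max\Big\{9\eps_J,\ \max_{j\leq J}72\eps_j\un\{|g-g_j|>9\eps_j\}\Big\}\qquad\text{on } S.
\end{align}

\subsection{The upper bounds}\label{secmain}

\begin{thm}\label{thmup}
Each of the following inequalities holds with probability at least $1-\delta$, for every admissible sample of the indicated kind.
\begin{enumerate}
\item[(i)] There is an estimator, depending only on $(\cG,n,\beta,\delta)$, such that for identically distributed observations
\begin{align}\label{equp}
\|\hat f-\phi\|\leq\Delta+C\sqrt{\Lambda^7R(H)} .
\end{align}
The same is true for arbitrary marginals if the estimator also receives an independent copy of $X_{1:n}$.
\item[(ii)] For arbitrary marginals and without additional data, there is an estimator, depending only on $(\cG,n,\beta,\delta)$, that satisfies \eqref{equp} with $H_\infty$ in place of $H$.
\item[(iii)] For arbitrary marginals, the midpoint estimator over $\cG$ satisfies
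\begin{align*}
\|\hat f-\phi\|^2\leq\Delta^2+C\Lambda^7R^+(H).
\end{align*}
\end{enumerate}
\end{thm}

\begin{proof}
In all cases we shall have $J+1\leq C\Lambda$. Then \eqref{eqrho} has at most $C\Lambda^2$ terms, and $\ell(m)\leq C\Lambda$. Hence
\begin{align}\label{eqcrude}
H_j\leq(J+1)H(\eps_j)\ \text{ for all } j\quad\Longrightarrow\quad \rho\leq C\Lambda^7\max_{j\leq J,\,m\leq n}t(\eps_j,m,H(\eps_j)),
\end{align}
and likewise with $H_\infty$.

\emph{Proof of (ii).} Let $R=R(H_\infty)$. The claim is trivial if $R=1$. Otherwise, let $J$ be the largest integer with $\eps_J^2>R$, so that $\eps_J^2\leq4R$. An $\eps_J$-net on $S$ is graded by $H_j=H_\infty(\eps_j)$, and its approximation error is at most $\Delta+\eps_J$. Apply Corollary \ref{corfin}, then \eqref{eqcrude} and \eqref{eqcap}.

\emph{Proof of (i).} Let $R=R(H)$, which we may assume is less than one, and choose $J$ in the same way. Suppose first that an independent copy of $X_{1:n}$ is given. Use it as the pilot $A$, and let it generate $\cA_0$. Adjoining $\cA_0$ to the natural filtration preserves \eqref{eqmix}.

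For each $j\leq J$, apply Lemma \ref{lemvc} to the pilot, with $\eps=u=\eps_j$ and $\theta=1/(4J+4)$. With probability at least $1-\delta/4$,
\begin{align}\label{eqbad}
\bar P(|g-g_j|>5\eps_j)\leq C\Lambda\Psi(\eps_j)\qquad\text{for all } g\in\cG \text{ and } j\leq J.
\end{align}
By \eqref{eqapprox}, \eqref{eqpsi} and \eqref{eqcap}, we then have $\bar P(g-f_g)^2\leq C\Lambda^2R$ for all $g$. Corollary \ref{corfin} and \eqref{eqcrude} give \eqref{equp} for the midpoint estimator over $\cF(A,J)$.

For identically distributed observations, let $n'=\lfloor n/3\rfloor$. Use the first $n'$ covariates as the pilot and the last $n'$ observations as the training sample. At least $n'$ observations separate the two parts, so \eqref{eqmix} holds for the training sample with $n'$ in place of $n$. Both parts have average law $\bar P$. The preceding argument therefore applies, and replacing $n$ by $n'\geq n/5$ affects only the constants.

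\emph{Proof of (iii).} Let $R^+=R^+(H)$ and $J=\lceil\log_2n\rceil$. We introduce an independent pilot for the analysis only. As before, \eqref{eqbad} holds with probability at least $1-\delta/4$.

Apply Lemma \ref{lemvc} also to the actual sample, with $(\mu,\nu)=(\hat P,\bar P)$, $\eps=\eps_j$, $u=5\eps_j$ and the same $\theta$. Outside a further event of probability $\delta/4$, we get $\hat P(|g-g_j|>9\eps_j)\leq C\Lambda\Psi(\eps_j)$ for all $g$ and $j$. By \eqref{eqapprox} and \eqref{eqpsi},
\begin{align}\label{eql1}
\sup_{g\in\cG}\,(\bar P+\hat P)|g-f_g|\leq C\Lambda^2R^+ .
\end{align}

Fix $g^*\in\cG$ with $L(g^*)\leq\inf_\cG L+1/n$, and apply Proposition \ref{prochain} to $\cF(A,J)$ with $f^*=f_{g^*}$. Every term of \eqref{eqchain} is Lipschitz in $(f,f^*)$ for the norm of $L^1(\bar P+\hat P)$. By \eqref{eql1} and \eqref{eqcrude}, inequality \eqref{eqchain} thus holds for all midpoints of $\cG$, with $g^*$ in place of $f^*$ and remainder $C\Lambda^7R^+$. Lemma \ref{lemmid} completes the proof.
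\end{proof}

\begin{rem}
A bound $\|\hat f-\phi\|\leq\Delta+\sqrt v$ implies $\|\hat f-\phi\|^2\leq\lambda\Delta^2+\lambda v/(\lambda-1)$ for all $\lambda>1$ at once. This is the shape of \cite[Theorem 4.2]{Bar22}.
\end{rem}

\begin{rem}
The estimator in (iii) uses neither $\beta$ nor $\delta$. If $\tilde H\geq H$ is nonincreasing and $\eps^2\tilde H(\eps)$ is nondecreasing, as for $\tilde H(\eps)=C\eps^{-p}$ with $p\leq2$, then $R^+(\tilde H)\leq4R(\tilde H)$.

To see this, assume $R=R(\tilde H)<1/4$ and put $\bar\eps=2\sqrt R$. For $\eps\geq\bar\eps$, use \eqref{eqcap}. At $\bar\eps$, one entry of \eqref{eqt} is at most $R$, and if it is the second, then the third is at most $2R$. The first and third entries can only be smaller at $\eps<\bar\eps$.
\end{rem}

\begin{exa}
Let $\cG$ have VC-subgraph dimension $V\geq1$. Functions that are $\eps$-separated in sup-norm on $2n$ points are $\eps/(2n)$-separated in empirical $L^1$. The entropy estimate recalled in \cite[Section 3.4]{Bar22} therefore gives $H(\eps)\leq CV\log(en/\eps)$. For $\beta(m)=m^{-r}$ with any $r>0$, the remainder in (iii) is at most $(V/(n\delta^{1/r}))^{r/(r+1)}$, up to powers of $\Lambda$ and a constant depending on $r$.
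\end{exa}

\section{Lower bounds via repeated observations}\label{seclow}

We first treat classes that contain a cube, and then show that entropy always produces one.

\subsection{Classes containing a cube}

\begin{dfn}
Let $N\geq1$ and $\eps>0$. The class $\cG$ contains an $(N,\eps)$-cube if there are distinct points $x_0,\dots,x_N$, numbers $c_0,\dots,c_N$, numbers $\gamma_1,\dots,\gamma_N\geq\eps$, and functions $g_\sigma\in\cG$ indexed by $\sigma\in\{-1,1\}^N$, such that
\begin{align*}
g_\sigma(x_0)=c_0+e_0(\sigma),\qquad g_\sigma(x_i)=c_i+\sigma_i\gamma_i+e_i(\sigma)\quad(1\leq i\leq N),
\end{align*}
where $|c_0|\leq1/2$, $|c_i|+\gamma_i\leq1/2$, and all $|e_i(\sigma)|\leq\min\{\eps/2,1/(100n)\}$.
\end{dfn}

Processes with long holding times are the classical extremal examples for mixing conditions \cite{DMR94}. In the version below, the ordinary observations carry essentially no information on $\sigma$. The signal is placed, amplified, in the repeated ones. The testing argument is Assouad's \cite[Chapter 2]{Tsy09}.

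\begin{lem}\label{lemcube}
Suppose that $\cG$ contains an $(N,\eps)$-cube, and let $1\leq m\leq n$. For every estimator $\hat f$ there is a strictly stationary admissible sample, with regression function $\phi\in\cG$, for which
\begin{align*}
\PP\Big(\|\hat f-\phi\|^2\geq\tfrac1{2560}\min\{\eps^2,t(\eps,m,N)\}\Big)>\delta .
\end{align*}
\end{lem}

\begin{proof}
Write $b=b(m)$ and $\tau=\min\{\eps^2,t(\eps,m,N)\}/80$. We may assume $\tau>0$. For $1\leq i\leq N$, set
\begin{align*}
q_i=\frac\tau{N\gamma_i^2},\qquad u_i=\min\Big\{q_i,\frac b{20N}\Big\},\qquad a_i=\frac{q_i\gamma_i}{u_i},\qquad u=\sum_iu_i .
\end{align*}
Then $\sum_iq_i\leq1/80$ and $u\leq b/20$. The definition of $\tau$ also gives
\begin{align}\label{eqai}
a_i=\max\Big\{\gamma_i,\frac{20\tau}{b\gamma_i}\Big\}\leq\max\Big\{\gamma_i,\frac14\Big\},\qquad
u_ia_i^2=\max\Big\{\frac\tau N,\frac{20\tau^2}{Nb\gamma_i^2}\Big\}\leq\frac m{80n}.
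\end{align}
In particular, $|c_i|+a_i\leq3/4$.

\emph{The marginal law.} Fix $\sigma$. We define two laws, both with $Y\in\{-1,1\}$.
\begin{itemize}
\item Under $Q_0$, $X=x_i$ with probability $(q_i-u_i)/(1-u)$ for $i\geq1$, and $X=x_0$ otherwise. The mean of $Y$ given $X=x_i$ is $c_i+e_i(\sigma)$.
\item Under $Q_1$, $X=x_i$ with probability $u_i/u$ for $i\geq1$. The mean of $Y$ given $X=x_i$ is $c_i+e_i(\sigma)+\sigma_ia_i$.
\end{itemize}
The law $P=(1-u)Q_0+uQ_1$ gives mass $q_i$ to $x_i$ for $i\geq1$, and its regression function is $g_\sigma$.

\emph{The process.} Cut the integers into consecutive blocks of length $m$, with a uniformly random phase. Fill the blocks independently. With probability $u$, a block consists of one draw from $Q_1$ repeated $m$ times. Otherwise it consists of $m$ independent draws from $Q_0$. Call this the block process. The sample follows the block process with probability $10\delta$, and is i.i.d.\ with law $P$ otherwise. It is strictly stationary with marginal $P$.

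Conditioning on more information can only increase the coefficients, so we condition on the choice of process and on the phase. At lags $j\geq m$, the conditional law of $Z_k$ is then $P$. At lags $1\leq j<m$, we also condition on the type of the current block. In the block process, the conditional law of $Z_k$ is $Q_0$ except with probability $u$, and $\tv{Q_0-P}\leq u$. The coefficient is thus at most $10\delta\cdot2u\leq\delta b\leq\beta(j)$, so the sample is admissible.

\emph{Testing.} Consider the block process with all $e_i(\sigma)$ replaced by zero, and reveal the phase and the block types. At most $3n/m$ blocks meet the sample. The Kullback--Leibler divergence between the laws on $\{-1,1\}$ with means $c_i\pm a_i$ is bounded by their $\chi^2$-divergence, which is at most $4a_i^2/(1-9/16)\leq10a_i^2$. By \eqref{eqai}, flipping $\sigma_i$ changes the law of the data by a divergence of at most $30(n/m)u_ia_i^2\leq3/8$. By Pinsker's inequality, the total variation distance is at most $1/2$.

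Let $\sigma$ be uniform, and let $\hat\sigma_i$ be the sign of $\hat f(x_i)-c_i$, with ties broken arbitrarily. Then $\PP(\hat\sigma_i\neq\sigma_i)\geq1/4$ for each $i$. Consequently, at least $N/8$ signs are wrong with probability at least $1/7$.

Restoring the $e_i(\sigma)$ changes the law of each of at most $n$ label draws by at most $1/(200n)$ in total variation. The probability just found therefore stays above $1/8$ for the true block process, and above $10\delta/8$ for our sample. The same then holds for some fixed $\sigma$. Each wrong sign contributes at least $q_i\gamma_i^2/4=\tau/(4N)$ to $\|\hat f-g_\sigma\|^2$, so the error on this event is at least $\tau/32$.
\end{proof}

\begin{rem}\label{remclassical}
The law of $X_{1:n}$ does not depend on $\sigma$, so unlabelled data do not help.

Moreover, take $\delta=1/10$ and a deterministic phase. The observations are still identically distributed, and their classical coefficients between past and future are bounded by $\beta$. Indeed, these vanish at lags $j\geq m$. At smaller lags only a block meeting both sides matters. The joint law of its two parts and the product of their laws both dominate $(1-u)^2$ times a power of $Q_0$, so their distance is at most $2u\leq\beta(m-1)$. At confidence $9/10$, all our minimax rates thus hold under classical $\beta$-mixing as well.
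\end{rem}

\subsection{From entropy to cubes}

The next lemma adapts the counting argument of Alon, Ben-David, Cesa-Bianchi and Haussler \cite{ABCH97}, keeping track of both values at each point.

\begin{lem}\label{lemext}
Let $1/n\leq\eps\leq1$. Either $H(\eps)\leq C\log^2n$, or $\cG$ contains an $(N,\eps/4)$-cube with $N\geq cH(\eps)/\log^2n$.
\end{lem}

\begin{proof}
Take a separated family realizing $H(\eps)$ on at most $2n$ points, and round its values to the nearest multiple of $1/(100n)$. We obtain a set $F$ of $e^{H(\eps)-1}$ vectors, any two of which differ by at least $\eps/2$ in some coordinate.

A \emph{triple} $(x,v,v')$ consists of a coordinate and two grid values in $[-1/2,1/2]$ with $v'-v\geq\eps/2$. There are at most $B/3$ triples, where $B=6n(100n+1)^2$. A set of triples with distinct coordinates is \emph{realized} by $F'\subset F$ if every choice of one value from each triple occurs in some vector of $F'$.

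We claim that if $|F'|\geq B^k$, then $F'$ realizes at least $2^k$ sets. For $k=0$ it realizes the empty set. For $k\geq1$, form at least $|F'|/3$ disjoint pairs in $F'$, and assign to each pair a triple that separates it. Some triple $(x,v,v')$ is assigned at least $B^{k-1}$ times. By induction, each of the two subfamilies with values $v$ and $v'$ at $x$ realizes at least $2^{k-1}$ sets, none of which involves $x$. All these sets are realized by $F'$. A set realized by both subfamilies is also realized by $F'$ after adding $(x,v,v')$. This proves the claim.

Let $D$ be the largest size of a set realized by $F$. There are at most $B^D$ realized sets, so $\lfloor\log_B|F|\rfloor\leq D\log_2B$. Hence $H(\eps)\leq C(D+1)\log^2n$, which settles the case $D\leq1$. If $D\geq2$, take a realized set of size $D$, call one of its coordinates $x_0$, and fix the value there. The remaining triples give a $(D-1,\eps/4)$-cube, with $c_i=(v+v')/2$, $\gamma_i=(v'-v)/2$, and the rounding errors as $e_i(\sigma)$.
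\end{proof}

\begin{thm}\label{thmlow}
Suppose that two elements of $\cG$ agree at one point and differ by $2\gamma>0$ at another. For every estimator $\hat f$ there is a strictly stationary admissible sample, with regression function $\phi\in\cG$, for which
\begin{align*}
\PP\Big(\|\hat f-\phi\|^2\geq\frac{c\,\gamma^2R(H)}{\log^2n}\Big)>\delta .
\end{align*}
\end{thm}

\begin{proof}
Choose $(\eps,m)$ with $\min\{\eps^2,t(\eps,m,H(\eps))\}\geq R(H)/2$. Then $\eps\geq(2n)^{-1/2}\geq1/n$. If Lemma \ref{lemext} provides a cube, the result follows from Lemma \ref{lemcube}.

Otherwise $H(\eps)\leq C\log^2n$, and so $R(H)\leq C\min\{b(m),m/n\}\log^2n$. The two given hypotheses form a $(1,\gamma)$-cube, and $\min\{\gamma^2,t(\gamma,m,1)\}\geq\gamma^2\min\{b(m),m/n\}$. Lemma \ref{lemcube} again gives the result.
\end{proof}

\begin{rem}
Theorems \ref{thmup}(i) and \ref{thmlow} prove the characterization \eqref{eqintro}. We have not optimized the logarithms. We also leave one case open: nonidentical marginals with no pilot, for classes where both $R(H_\infty)$ and $R^+(H)$ are much larger than $R(H)$.
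\end{rem}

\section{Explicit rates for H\"older classes}\label{sechol}

We finish with the two mixing regimes considered in \cite[Section 2.2]{Bar22}. Let $\cG$ be the ball of radius $1/2$ in the H\"older space $C^s([0,1]^d)$, where $s>0$ and the norm dominates the sup-norm, and let $p=d/s$. In this section, constants may depend on $s$, $d$ and the parameter of the mixing rate.

We use two standard facts. First, $H_\infty(\eps)\leq C\eps^{-p}$ for $\eps\leq1$ \cite{KT59}. Second, signed sums of disjoint smooth bumps of height $c\eps$ and width of order $\eps^{1/s}$ form a $(\lceil\eps^{-p}\rceil,c\eps)$-cube in $\cG$, with $x_0$ outside their supports.

Let $v_n(\delta)$ be the infimum of the numbers $v$ for which some estimator satisfies
\begin{align*}
\PP\big(\|\hat f-\phi\|\leq\Delta+\sqrt v\big)\geq1-\delta
\end{align*}
for every admissible sample, stationary or not.

\begin{thm}\label{thmhol}
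\begin{enumerate}
\item[(i)] Let $\beta(m)=m^{-r}$ for $m\geq1$, with $r>0$. Put $n_*=n\delta^{1/r}$ and define $\kappa$ by \eqref{eqkappa}. If exactly one entry attains the maximum in \eqref{eqkappa}, then
\begin{align*}
c\min\{1,n_*^{-\kappa}\}\leq v_n(\delta)\leq C\min\{1,n_*^{-\kappa}\}.
\end{align*}
Otherwise, the same holds with an additional factor $\Lambda^7$ on the right.
\item[(ii)] Let $\beta(m)=e^{-am}$ with $a>0$, and let $1/n\leq\delta\leq1/10$. Then
\begin{align*}
c\Big(\frac{\log(1/\delta)}n\Big)^{2/(2+p)}\leq v_n(\delta)\leq C\Big(\frac{\log(1/\delta)}n\Big)^{2/(2+p)}.
\end{align*}
\end{enumerate}
The lower bounds remain true if only strictly stationary samples with $\Delta=0$ are allowed.
\end{thm}

\begin{proof}
\emph{Proof of (i).} Put $m_0=\delta^{-1/r}$. Then $b(m)$ is within a constant factor of $\min\{1,(m/m_0)^{-r}\}$. If $n_*<2$, the upper bound is trivial, and the lower bound is Lemma \ref{lemcube} with a $(1,c)$-cube and $m=n$. Assume from now on that $n_*\geq2$.

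\emph{The exponent.} Write $\eps=n_*^{-x}$ and $m=m_0n_*^y$. Up to a constant factor, $t(\eps,m,\eps^{-p})$ equals $n_*^{-E(x,y)}$, where
\begin{align*}
E(x,y)=\max\Big\{x+ry_+,\ \ 1-y-px,\ \ x+\tfrac12(1-y+ry_+-px)\Big\}.
\end{align*}
We study $E$ on the strip $0\leq x\leq\kappa/2$. For $y<0$, the second entry exceeds $1-p\kappa/2\geq\kappa$. For $y\geq0$, the inequality $E(x,y)\leq\kappa$ is equivalent to
\begin{align*}
x+ry\leq\kappa\qquad\text{and}\qquad F(x,y):=\kappa+px+y-(2x+ry-\kappa)_+\geq1 .
\end{align*}
The first condition defines the quadrilateral with vertices $(0,0)$, $(\kappa/2,0)$, $(0,\kappa/r)$ and $(\kappa/2,\kappa/(2r))$. The diagonal $2x+ry=\kappa$ cuts it into two triangles, on each of which $F$ is affine. The values of $F$ at the four vertices are, in order,
\begin{align*}
\kappa,\qquad\kappa\Big(1+\frac p2\Big),\qquad\kappa\Big(1+\frac1r\Big),\qquad\frac\kappa2\Big(1+p+\frac1r\Big).
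\end{align*}
By \eqref{eqkappa}, the maximum of $F$ on the quadrilateral is $1$. Since $E<\kappa$ would force $F>1$, the minimum of $E$ on the strip is $\kappa$, and it is attained at a vertex $(x_0,y_0)$.

If only one entry attains the maximum in \eqref{eqkappa}, this minimizer is unique. As $E$ is convex and piecewise affine with finitely many pieces, we then have, on the strip,
\begin{align}\label{eqgrowth}
E(x,y)\geq\kappa+c\,(|x-x_0|+|y-y_0|).
\end{align}

\emph{The lower bound.} Take $\eps=n_*^{-x_0}$ and $m=\lceil m_0n_*^{y_0}\rceil$. Then $\eps^2\geq n_*^{-\kappa}$, and $m\leq n$ because $y_0\leq\kappa/r<1$. Lemma \ref{lemcube}, applied to the cube of bumps, gives $v_n(\delta)\geq cn_*^{-\kappa}$.

\emph{The upper bound.} We have $E\geq\kappa$ on the strip, and $\eps^2\leq n_*^{-\kappa}$ beyond it. Thus $R(H_\infty)\leq Cn_*^{-\kappa}$, and Theorem \ref{thmup}(ii) gives the bound with the factor $\Lambda^7$.

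To remove this factor under \eqref{eqgrowth}, let $J$ be the largest integer with $\eps_J\geq n_*^{-\kappa/2}$. Apply Corollary \ref{corfin} to an $\eps_J$-net on $[0,1]^d$, with $H_j=C\eps_j^{-p}$. It suffices to show that $\rho\leq Cn_*^{-\kappa}$. By subadditivity, $\rho^{1/3}\leq C\Sigma_1+\Sigma_2$, where
\begin{align*}
\Sigma_1=\sum_{j\leq J}\sum_{m\in\cM}t(\eps_j,m,\eps_j^{-p})^{1/3},\qquad
\Sigma_2=\sum_{j\leq J}\sum_{m\in\cM}t(\eps_j,m,\ell(m))^{1/3}.
\end{align*}
The points $(x,y)$ in $\Sigma_1$ lie in the strip, on a square lattice of mesh $\log2/\log n_*$. By \eqref{eqgrowth}, the terms decay geometrically in both lattice directions away from $(x_0,y_0)$. Hence $\Sigma_1\leq Cn_*^{-\kappa/3}$.

For $\Sigma_2$, write $m=z\,m_0n_*^{1/(r+1)}$. Then $\ell(m)\leq\log(1+2^rz^{-r-1})$, so $z\ell(m)\leq C\sqrt z$. The first two entries of \eqref{eqt} give
\begin{align*}
t(\eps_j,m,\ell(m))\leq Cn_*^{-r/(r+1)}\min\{\eps_jz^{-r},\sqrt z\}.
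\end{align*}
As $z$ runs through a geometric progression of ratio $2$, the cube roots of this minimum sum to at most $C\eps_j^{1/(6r+3)}$, which is summable in $j$. Since $\kappa\leq r/(r+1)$, we obtain $\Sigma_2\leq Cn_*^{-\kappa/3}$.

\emph{Proof of (ii).} Now put $m_0=\log(1/\delta)\leq\log n$ and $n_*=n/m_0\geq2$. Fix $r>\max\{1,2/p\}$. Then only the first entry attains the maximum in \eqref{eqkappa}, and $\kappa=2/(2+p)$. Since $b(m)\leq C\min\{1,(m/m_0)^{-r}\}$, the preceding argument gives $\Sigma_1^3\leq Cn_*^{-\kappa}$.

Furthermore, $t(\eps_j,m,\ell(m))\leq\min\{b(m),Cm\log n/n\}\leq C\log^2n/n$. Therefore $\Sigma_2^3\leq C\log^8n/n\leq Cn_*^{-\kappa}$, which proves the upper bound.

For the lower bound, take $m=\min\{n,1+\lfloor m_0/a\rfloor\}$, so that $b(m)=1$ and $m\geq cm_0$. Apply Lemma \ref{lemcube} to the cube of bumps with $\eps=n_*^{-1/(2+p)}$.
\end{proof}

\begin{thebibliography}{ZTPM24}\small

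\bibitem[ABCH97]{ABCH97} N.~Alon, S.~Ben-David, N.~Cesa-Bianchi and D.~Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. \emph{J. ACM} 44, 1997.

\bibitem[AD13]{AD13} A.~Agarwal and J.~Duchi. The generalization ability of online algorithms for dependent data. \emph{IEEE Trans. Inform. Theory} 59, 2013.

\bibitem[Aud07]{Aud07} J.-Y.~Audibert. Progressive mixture rules are deviation suboptimal. \emph{NIPS}, 2007.

\bibitem[Bar22]{Bar22} D.~Barrera. Confidence intervals for nonparametric regression. arXiv preprint, March 2022.

\bibitem[BCV01]{BCV01} Y.~Baraud, F.~Comte and G.~Viennet. Adaptive estimation in autoregression or $\beta$-mixing regression via model selection. \emph{Ann. Statist.} 29, 2001.

\bibitem[BG21]{BG21} D.~Barrera and E.~Gobet. Generalization bounds for nonparametric regression with $\beta$-mixing samples. arXiv:2108.00997.

\bibitem[BN26]{BN26} T.~Brock and T.~Nagler. Fast rates for nonstationary weighted risk minimization. arXiv:2602.05742.

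\bibitem[DM24]{DM24} N.~Deb and D.~Mukherjee. Trade-off between dependence and complexity for nonparametric learning: an empirical process approach. arXiv:2401.08978.

\bibitem[DMR94]{DMR94} P.~Doukhan, P.~Massart and E.~Rio. The functional central limit theorem for strongly mixing processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 30, 1994.

\bibitem[Fre75]{Fre75} D.~Freedman. On tail probabilities for martingales. \emph{Ann. Probab.} 3, 1975.

\bibitem[KRV22]{KRV22} V.~Kanade, P.~Rebeschini and T.~Va\v{s}kevi\v{c}ius. Exponential tail local Rademacher complexity risk bounds without the Bernstein condition. arXiv:2202.11461.

\bibitem[KT59]{KT59} A.~N.~Kolmogorov and V.~M.~Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Mat. Nauk} 14, 1959.

\bibitem[LR14]{LR14} G.~Lecu\'e and P.~Rigollet. Optimal learning with $Q$-aggregation. \emph{Ann. Statist.} 42, 2014.

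\bibitem[LRS15]{LRS15} T.~Liang, A.~Rakhlin and K.~Sridharan. Learning with square loss: localization through offset Rademacher complexity. \emph{COLT}, 2015.

\bibitem[McL75]{McL75} D.~L.~McLeish. A maximal inequality and dependent strong laws. \emph{Ann. Probab.} 3, 1975.

\bibitem[RS14]{RS14} A.~Rakhlin and K.~Sridharan. Online nonparametric regression. \emph{COLT}, 2014.

\bibitem[RST17]{RST17} A.~Rakhlin, K.~Sridharan and A.~B.~Tsybakov. Empirical entropy, minimax regret and minimax risk. \emph{Bernoulli} 23, 2017.

\bibitem[Tsy09]{Tsy09} A.~B.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.

\bibitem[Yu94]{Yu94} B.~Yu. Rates of convergence for empirical processes of stationary mixing sequences. \emph{Ann. Probab.} 22, 1994.

\bibitem[ZTPM24]{ZTPM24} I.~Ziemann, S.~Tu, G.~J.~Pappas and N.~Matni. Sharp rates in dependent learning theory: avoiding sample size deflation for the square loss. \emph{ICML}, 2024.

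\end{thebibliography}

\end{document}
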